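\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Law}{\operatorname{Law}}
\allowdisplaybreaks

\title{\bfseries Distilled SGLD: The Communication Cost of Unlimited\\ Posterior Sampling over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Langevin algorithms use the network for every sample they produce, so their guarantees last only as long as the network keeps reconnecting. This paper determines how much communication agents need before they can go on sampling indefinitely with no network at all. Consider a $1$-strongly log-concave posterior on $\R^d$ with fixed condition number and a $2$-Wasserstein accuracy $\epsilon$, and put $\varrho=(d/\epsilon^2)^{1/3}$. For $\varrho$ between a constant and $d$, we prove that $\exp(\Theta(\varrho\log(ed/\varrho)))$ bits are necessary and sufficient. The cost is thus the polynomial $d^{\Theta(\theta^{-2/3})}$ at a fixed accuracy $\theta$ per coordinate, and $\exp(\Theta(d^{1/3}\log d))$ at a fixed total accuracy. The upper bound is attained by Distilled SGLD, which uses stochastic gradients over a directed time-varying network to give every agent the same polynomial generator for the posterior. The lower bound holds for all protocols. It also shows that $M$ samples cost $\Omega(Md/\log^2M)$ bits until $M$ reaches a threshold of the same exponential order. The same formula gives the Wasserstein metric entropy of well-conditioned log-concave distributions and the minimax sample complexity of estimating them.
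\end{abstract}

\section{Introduction}

Let $\pi(x)\propto e^{-f(x)}$ be a probability density on $\R^d$ whose potential splits as
\begin{equation}
f(x)=\sum_{i=1}^N f_i(x),
\end{equation}
where only agent $i$ has access to $f_i$. The standard example is a Bayesian posterior whose data are stored on $N$ devices. The agents want samples from $\pi$, usually many of them, since predictions and credible intervals are computed as Monte Carlo averages.

Stochastic gradient Langevin dynamics (SGLD) \cite{WT} was adapted to fixed communication graphs in \cite{GGHZ,GIWZ}. Bajwa, G\"urb\"uzbalaban, Kutbay, Zhu and Zulqarnain \cite{DIG} combined it with the gradient tracking of \cite{NOS}. Their algorithm, DIGing-SGLD, reaches Wasserstein accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ rounds even when the links change in every round.

One requirement remains in all of these results: the network must keep reconnecting for as long as samples are wanted. In optimization, agents communicate for a while and then each of them owns the minimizer. In sampling, each new draw needs new communication, and an agent that loses its links loses access to the posterior. The alternative is to communicate the distribution itself. This is set aside in \cite{DIG} as too expensive, and tabulating a function of $d$ variables does take exponentially many bits.

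In this work, we ask how much communication it takes for an agent to \emph{own} the posterior, in the sense that it can draw arbitrarily many independent, $\epsilon$-accurate samples by itself. In units where $f$ is $1$-strongly convex, the answer is governed by the single parameter
\begin{equation}\label{eq:rho}
\varrho:=(d/\epsilon^2)^{1/3}.
\end{equation}
At a fixed condition number, the logarithm of the required number of bits has order $\varrho\log(ed/\varrho)$. Until the number of samples reaches a threshold of that exponential order, every protocol must communicate nearly $d$ bits for each sample.

\subsection{Relation to Prior Work}

Work on decentralized and federated sampling has concentrated on the cost of one sample. Besides the papers above, see \cite{KK} for directed time-varying graphs and \cite{LWLS} for federated Hamiltonian Monte Carlo. Recent centralized samplers need a number of gradient queries that is polylogarithmic in the accuracy \cite{CCDR} or subpolynomial in the dimension \cite{OAI}. Run over a network, each of these methods has a cost proportional to the number of samples. Methods that exchange summaries of local posteriors \cite{Scott,NWX,CH} avoid repeated rounds of communication, but they rely on parametric approximations or on density estimates whose size is exponential in $d$. Bit lower bounds are known for distributed optimization \cite{AK}. We know of none for sampling that continue to grow over superpolynomially many draws from one posterior.

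Representing a posterior as the image of a Gaussian under a Hermite polynomial map is an idea of El Moselhy and Marzouk \cite{EM}, and low-degree Hermite approximation is a standard tool in learning theory \cite{KOS}. Known regularity theorems already give dimension-free rates for such maps. At degree $r$, Caffarelli's contraction theorem \cite{Caf} gives Wasserstein error $\mathcal O(\sqrt d\,r^{-1/2})$, and Kolesnikov's Sobolev estimates \cite{Kol} give $\mathcal O(\sqrt d\,r^{-1})$. We prove the rate $\sqrt d\,r^{-3/2}$ and show that no representation of any kind improves the resulting exponent. Our map is the heat-flow transport of Kim and Milman \cite{KM}, whose higher regularity in fixed dimension is studied in \cite{Ste}. We bound its derivatives by iterating the Poincar\'e inequality, a device familiar from higher-order concentration \cite{AW}. The lower bound uses the spherical $p$-spin model \cite{CS} and the extension theorem of Wells and Le Gruyer \cite{Wells,LG}.

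Minimax rates are known for log-concave densities in Hellinger distance \cite{KS} and for smooth densities in Wasserstein distance \cite{NWB}. Those results keep $d$ fixed and give sample sizes of the form $\epsilon^{-\Theta(d)}$. They do not describe the regime considered here, where $d$ is large and the sample size is subexponential in $d$.

\subsection{Our Contributions}

We first prove that a strongly log-concave distribution with condition number $\kappa$ lies within distance $\mathcal O(\kappa\sqrt d\,r^{-3/2})$ of the image of a Gaussian under a polynomial of degree $r$ (Theorem~\ref{thm:poly}). We then give a protocol, Distilled SGLD, that computes such a polynomial at every agent (Theorem~\ref{thm:upper}). It uses finite-variance stochastic gradients and finite messages, and it allows directed graphs. The network has to be connected only up to a horizon that does not depend on the number of samples.

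Our second contribution is a lower bound for arbitrary protocols, which holds within the function class of \cite{DIG} (Theorem~\ref{thm:lower}). Together, the two bounds determine the communication cost up to a constant factor in the exponent (Corollary~\ref{cor:comm}). They do the same for the metric entropy and the statistical complexity of the class (Corollary~\ref{cor:stat}).

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_1,C_2$ are fixed absolute constants. We write $\Sc_{\mu,L}$ for the $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient, $\W_p$ for the $p$-Wasserstein distance, and $\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$. The standard Gaussian measure on $\R^d$ is $\gamma$. For $F:\R^d\to\R^d$, the image of $\gamma$ under $F$ is $F_\#\gamma$, and $\|F\|_\gamma^2=\int\|F\|^2d\gamma$. The orthonormal Hermite polynomials are $H_\alpha$, and $\Pi_r$ is the orthogonal projection in $L_2(\gamma)$ onto polynomials of degree at most $r$.

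Tensor powers $(\R^d)^{\otimes j}$ carry the Euclidean norm. We regard $\nabla^jF(z)$ as a linear map $(\R^d)^{\otimes j}\to\R^d$ and write $\|\nabla^jF(z)\|$ for its operator norm. For such maps,
\begin{equation}\label{eq:tensor}
\|A\|_{\rm HS}\le\sqrt d\,\|A\|,\qquad \|A\circ(A_1\otimes\cdots\otimes A_i)\|\le\|A\|\,\|A_1\|\cdots\|A_i\|,
\end{equation}
where ${\rm HS}$ denotes the Hilbert--Schmidt norm. Permuting the input slots does not change either norm.

\section{Preliminaries and Problem Formulation}

For a potential $U$ and a stepsize $\eta$, SGLD is the recursion
\begin{equation}\label{eq:sgld}
x_{k+1}=x_k-\eta\widetilde\nabla U(x_k)+\sqrt{2\eta}\,w_{k+1},
\end{equation}
where $\widetilde\nabla U$ is an unbiased gradient estimate and the $w_k$ are independent with law $\gamma$. We use the following standard facts \cite{BGL}. If $U$ is $\mu$-strongly convex with minimizer $x_U$, then $X\sim\pi_U\propto e^{-U}$ satisfies $\E\|X-x_U\|^2\le d/\mu$ and the Poincar\'e inequality $\operatorname{Var}\phi(X)\le\mu^{-1}\E\|\nabla\phi(X)\|^2$. It also satisfies the log-Sobolev, Talagrand and Lipschitz concentration inequalities with the same constants as $\mathcal N(0,\mu^{-1}I_d)$.

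\subsection{Communication Over a Time-Varying Network}

There are $N\ge2$ agents and a deterministic sequence of directed graphs $\mathcal G(k)$, $k=0,1,\ldots$ In round $k$, each agent broadcasts a bit string whose length is fixed in advance, and its out-neighbors in $\mathcal G(k)$ hear it. Agents know their indices and the numerical parameters of the problem, and they share a random seed. They need not know the graphs. For a set $S$ of agents, $\ell(S)$ denotes the total length of the messages that are sent from outside $S$ and heard in $S$.

\subsection{Drawing Many Samples}

A protocol \emph{delivers $M$ samples at accuracy $\epsilon$ to $S$} if the agents in $S$ together output $X_1,\ldots,X_M$ with
\begin{equation}\label{eq:task}
\W_2\big(\Law(X_1,\ldots,X_M),\pi^{\otimes M}\big)\le\epsilon\sqrt M.
\end{equation}
For $M=1$ this is the criterion of \cite{DIG}. It holds for general $M$ when the $X_m$ are independent and each is $\epsilon$-accurate. By keeping a uniformly random subset of the outputs, such a protocol also delivers any smaller number of samples at the same accuracy.

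\section{Distilled SGLD for Time-Varying Networks}

We work under three assumptions.

\begin{assumption}\label{as:f}
The potential $f$ belongs to $\Sc_{1,\kappa}$, and its minimizer satisfies $\|x_*\|\le\sqrt d$. Each $\nabla f_i$ is $\kappa$-Lipschitz, and $\|\nabla f_i(0)\|\le G$.
\end{assumption}

\begin{assumption}\label{as:noise}
Agent $i$ can query a stochastic gradient of $f_i$. Given the past, the errors of the $N$ agents are independent and have mean zero and second moment at most $\sigma^2/N$.
\end{assumption}

\begin{assumption}[Connectivity up to round $K$]\label{as:net}
Among the first $K$ rounds, the union of the graphs in any $B$ consecutive rounds is strongly connected.
\end{assumption}

In \cite{DIG}, each $f_i$ lies in $\Sc_{\mu,L}$. Write $\sigma_0^2$ and $\epsilon_0$ for the noise variance and the accuracy in that setting. Rescaling space by $\sqrt{N\mu}$ gives our normalization, with $\kappa=L/\mu$, $\sigma^2=\sigma_0^2/\mu$ and $\epsilon=\sqrt{N\mu}\,\epsilon_0$. The condition on $x_*$ says that the origin is a rough minimizer, as supplied by a preliminary optimization. The joint spectral condition of \cite{DIG} implies Assumption~\ref{as:net} for every $K$, since over a disconnected block the product of the mixing matrices would fix a nonconstant vector.

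For $t>0$, let $\pi_t=\pi*\mathcal N(0,tI_d)$ and $b_t=-\nabla\log\pi_t$. Define
\begin{equation}
U_{t,y}(x)=f(x)+\frac{\|x-y\|^2}{2t},\qquad \pi_{t,y}\propto e^{-U_{t,y}},
\end{equation}
and let $m_t(y)$ be the mean of $\pi_{t,y}$. Differentiating the convolution and integrating by parts gives
\begin{equation}\label{eq:score}
b_t(y)=\frac{y-m_t(y)}{t}=\int\nabla f\,d\pi_{t,y}.
\end{equation}
Given $\tau\ge1$, define maps $T_t:\R^d\to\R^d$ for $0\le t\le\tau$ by solving backward in time
\begin{equation}\label{eq:flow}
\partial_tT_t(z)=\tfrac12b_t(T_t(z)),\qquad T_\tau(z)=\sqrt{1+\tau}\,z.
\end{equation}
The map $T_0$ sends $\gamma$ close to $\pi$. The agents evaluate it approximately at random points and fit a polynomial to the results. For $0<\epsilon\le\sqrt d$ and a sufficiently large constant $C_1$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\nu=\frac{\epsilon}{20\sqrt d},\qquad \tau=\nu^{-2},\qquad r=\big\lceil C_1(\kappa/\nu)^{2/3}\big\rceil,\qquad n=\Big\lceil \frac{C_1r}{\nu^{2}}\binom{d+r}{r}\Big\rceil,\\
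n_1=\Big\lceil \frac{C_1\kappa^2}{\nu^{3}}\Big\rceil,\quad h=\frac{\tau}{n_1},\quad \zeta=\frac{\nu^2}{C_1n_1},\quad \eta=\frac{\zeta^2}{4h^{-2}+1+\sigma^2/d},\quad n_2=\Big\lceil\frac{\log(1/\zeta)}{\eta}\Big\rceil.
\end{gathered}
\end{equation}
The protocol has three layers. All of their Gaussian vectors come from the shared seed, so all agents hold the same iterates.

\medskip\noindent\emph{Gradient sums.} At a common query point, each agent draws a stochastic gradient. It rounds each coordinate, independently and without bias, to a neighboring multiple of $N^{-1/2}$. It encodes the multiple in $q$ bits and sends zero in case of overflow. The $N$ vectors are flooded one after another. A flooded vector reaches a new agent in every block of $B$ rounds, so every agent knows the sum after $BN^2$ rounds.

\medskip\noindent\emph{Labels.} Given $z\in\R^d$, put $y_0=\sqrt{1+\tau}\,z$ and $t_l=\tau-lh$. For $l=0,\ldots,n_1-1$, make $\lceil\zeta^{-2}\rceil$ runs of \eqref{eq:sgld} on $U_{t_l,y_l}$, each of $n_2$ steps from the origin. Let $\widehat m_l$ be the average of their last iterates, and set
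\begin{equation}\label{eq:euler}
y_{l+1}=y_l-\frac{h}{2t_l}(y_l-\widehat m_l).
\end{equation}
The label of $z$ is $\widehat T(z)=y_{n_1}$.

\medskip\noindent\emph{Distillation.} Draw $z_1,\ldots,z_n$ independently from $\gamma$, labeling each before drawing the next, and form
\begin{equation}\label{eq:fit}
P_0=\sum_{|\alpha|\le r}\Big(\frac1n\sum_{j=1}^n\widehat T(z_j)H_\alpha(z_j)\Big)H_\alpha.
\end{equation}
Let $\widehat P$ be the projection of $P_0$ onto the ball $\{\|P\|_\gamma\le5\sqrt d\}$. Communication now ends. To obtain a sample, an agent outputs $\widehat P(Z)$ for a fresh private $Z\sim\gamma$.

\subsection{Main Results}

We begin with the approximation theorem on which the protocol rests.

\begin{theorem}\label{thm:poly}
Let $f\in\Sc_{1,\kappa}$ and $\|x_*\|\le\sqrt d$. For every integer $r\ge4$, there is a polynomial map $P:\R^d\to\R^d$ of degree at most $r$ with $\|P\|_\gamma\le5\sqrt d$ and
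\[
\W_2(P_\#\gamma,\pi)\le C\kappa\sqrt d\,r^{-3/2}.
\]
\end{theorem}

Next, we show that the agents can compute such a map. Recall $\varrho$ from \eqref{eq:rho}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $0<\epsilon\le\sqrt d$. Distilled SGLD has degree $r\le C\kappa^{2/3}\varrho$ and uses
\[
Q\le(C\kappa\varrho)^C\Big(1+\frac{\sigma^2}{d}\Big)\binom{d+r}{r}
\]
gradient sums. Suppose that Assumption~\ref{as:net} holds with $K=BN^2Q$, and that messages have $dq$ bits with $q=\lceil C\log(NQd(1+G))\rceil$. Then all agents obtain the same polynomial $\widehat P$, and
\[
\E\,\W_2^2(\widehat P_\#\gamma,\pi)\le\epsilon^2.
\]
Consequently, for every $M$, the protocol delivers $M$ samples at accuracy $\epsilon$ to any nonempty set of agents, with no communication after round $K$.
\end{theorem}

The following lower bound applies to every protocol and every graph sequence.

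\begin{theorem}\label{thm:lower}
Let $1\le|S|\le N/2$. Suppose that a protocol delivers $M$ samples at accuracy $\epsilon$ to $S$ whenever $f_i\in\Sc_{1/N,2/N}$ and $\nabla f_i(0)=0$ for all $i$. Then, for every even integer $r$ with $4\le r\le c\min\{d,\varrho\}$,
\begin{equation}\label{eq:lower}
\ell(S)\ \ge\ c\,\frac{d}{r^2}\min\Big\{M,\Big(\frac dr\Big)^{r/2}\Big\}-C.
\end{equation}
This holds even if gradients are exact, local computation is unlimited, and the agents outside $S$ know $f$.
\end{theorem}

The last two theorems meet in the following statement.

\begin{corollary}\label{cor:comm}
Fix $\kappa\ge2$, $N$ and $B$, let $\sigma,G\le d$, and fix a graph sequence that satisfies Assumption~\ref{as:net} for every $K$. Let $\ell_M$ be the least value of $\ell(\{1\})$ among protocols that deliver $M$ samples at accuracy $\epsilon$ to agent $1$ under Assumptions~\ref{as:f} and~\ref{as:noise}. If $C\le\varrho\le d$, then
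\begin{equation}\label{eq:main}
\log\Big(\sup_M\ell_M\Big)=\Theta\Big(\varrho\log\frac{ed}{\varrho}\Big),
\end{equation}
with constants depending only on $\kappa,N,B$. Moreover, $\ell_M\ge cMd/\log^2(2M)$ whenever $\log M\le c\varrho\log(ed/\varrho)$.
\end{corollary}

\begin{remark}[Two regimes]
Let $\epsilon=\theta\sqrt d$ with $\theta$ small, and keep $\theta$, $\kappa$ and $\sigma^2/d$ fixed. One run of SGLD then needs $\mathcal O(1)$ gradient sums; see Lemma~\ref{lem:sgld}. By Corollary~\ref{cor:comm}, running one chain per sample has the optimal dependence on $M$ and $d$, up to logarithmic factors, for the first $d^{c\theta^{-2/3}}$ samples. On the other hand, $d^{\mathcal O(\theta^{-2/3})}$ bits pay for all samples at once. On the time-varying barbell graphs of \cite{DIG}, take $S$ to be one clique. With messages of $dq$ bits, the first regime then requires $\Omega(M/(q\log^2M))$ rounds.
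\end{remark}

\begin{remark}[Origin of the exponent]
A perturbation of the potential with Hermite degree $r$ and bounded Hessian has a gradient of size at most about $\sqrt{d/r}$. To first order, it displaces mass by this amount divided by $r$. It is therefore visible at accuracy $\epsilon$ when $\sqrt d\,r^{-3/2}\gtrsim\epsilon$, that is, when $r\lesssim\varrho$. This calculation is only a guide, and the proofs do not use a linearization.
\end{remark}

Our last result does not involve a network. Let $\mathcal P_\kappa$ be the class of distributions $\pi\propto e^{-f}$ with $f\in\Sc_{1,\kappa}$ and $\|x_*\|\le\sqrt d$. Let $\mathsf H(\epsilon)$ be the logarithm of the least number of $\W_2$-balls of radius $\epsilon$ that cover $\mathcal P_\kappa$. Let $\mathsf n(\epsilon)$ be the least number of independent samples from which some estimator attains $\W_2$-error at most $\epsilon$ with probability at least $2/3$, for every $\pi\in\mathcal P_\kappa$.

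\begin{corollary}\label{cor:stat}
For fixed $\kappa\ge2$ and $C\le\varrho\le d$, both $\log\mathsf H(\epsilon)$ and $\log\mathsf n(\epsilon)$ are $\Theta(\varrho\log(ed/\varrho))$.
\end{corollary}

\subsection{Proofs of the Main Results}

The upper bounds follow by estimating three distances: from $(T_0)_\#\gamma$ to $\pi$, from $T_0$ to its Hermite projection, and from the labels to $T_0$. For the lower bound, we construct a random posterior for which no fixed list of points is likely to resemble a sample. The technical lemmas are proved in Appendix~\ref{app:A}.

\subsubsection{$L_2$ distance between $T_0$ and its Hermite projection}

The first lemma bounds the derivatives of $b_t$ in the norm of \eqref{eq:tensor}, with no dependence on $d$.

\begin{lemma}\label{lem:score}
For all $t>0$, $y\in\R^d$ and $j\ge2$,
\[
\frac{I_d}{1+t}\preceq\nabla b_t(y)\preceq\frac{\kappa I_d}{1+t},\qquad \|\nabla^jb_t(y)\|\le\frac{j!\,\min\{\kappa,1/t\}}{t^{(j-1)/2}(1+t)^{(j+1)/2}}.
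\]
\end{lemma}

These bounds pass to the flow. Write $w(z)=\|z\|+\sqrt d$.

\begin{lemma}\label{lem:flow}
Let $\tau\ge1$ and $0\le t\le\tau$.
\begin{enumerate}
\item[(i)] The map $T_t$ is $\sqrt{1+t}$-Lipschitz, and $\|T_t\|_\gamma\le5\sqrt{(1+t)d}$. Moreover, $\|T_t(z)\|\le6\sqrt{1+t}\,w(z)$ and, for $t>0$, $\|b_t(T_t(z))\|\le8\kappa w(z)/\sqrt{1+t}$.
\item[(ii)] $\W_2((T_0)_\#\gamma,\pi)\le3\sqrt{d/\tau}$.
\item[(iii)] If $0<t\le1$, then $\sup_z\|\nabla^4T_t(z)\|\le C\kappa t^{-1/2}$.
\end{enumerate}
\end{lemma}

We now split $T_0$ into a smooth part and a part with a small Lipschitz constant.

\begin{lemma}\label{lem:hermite}
For $\tau\ge1$ and $r\ge4$, we have $\|T_0-\Pi_rT_0\|_\gamma\le C\kappa\sqrt d\,r^{-3/2}$.
\end{lemma}

\begin{proof}
If $F_k$ is the Hermite component of $F$ of degree $k$, then
\[
\int\|\nabla^jF\|_{\rm HS}^2\,d\gamma=\sum_kk(k-1)\cdots(k-j+1)\|F_k\|_\gamma^2.
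\]
For $j\le4$ and $k>r$, the coefficient is at least $(r/2)^j$. By \eqref{eq:tensor},
\begin{equation}\label{eq:jackson}
\|F-\Pi_rF\|_\gamma\le(2/r)^{j/2}\sqrt d\,\operatorname*{ess\,sup}_z\|\nabla^jF(z)\|.
\end{equation}
Write $T_0=T_{1/r}-\frac12\int_0^{1/r}b_s\circ T_s\,ds$. For the first term, \eqref{eq:jackson} with $j=4$ and Lemma~\ref{lem:flow}(iii) give the error $C\sqrt d\,r^{-2}\kappa r^{1/2}$. The second term is $(\kappa/r)$-Lipschitz by Lemmas~\ref{lem:score} and~\ref{lem:flow}(i). For it, \eqref{eq:jackson} with $j=1$ gives the error $C\sqrt d\,r^{-1/2}\kappa/r$.
\end{proof}

\subsubsection{$L_2$ distance between the labels and $T_0$}

We first analyze the \emph{ideal execution}, in which $q=\infty$ and no overflow occurs. In it, every gradient sum is conditionally unbiased, with error of second moment at most $\sigma^2+d$.

\begin{lemma}\label{lem:label}
In the ideal execution, conditionally on $z$ and on everything preceding its labeling,
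\[
\|\widehat T(z)-T_0(z)\|_{L_2}\le\nu w(z).
\]
Under the same conditioning, every query point used for this label has $L_2$ norm at most $Cw(z)/\nu$.
\end{lemma}

\subsubsection{A random family of posteriors}

In this subsection $r\ge4$ is any even integer. Let $J\in(\R^d)^{\otimes r}$ have independent standard Gaussian entries. For $x\ne0$, define
\begin{equation}
\Phi(x)=\Big(\frac{x}{\|x\|}\Big)^{\otimes r},\qquad g(x)=a\langle J,\Phi(x)\rangle,\qquad a=\frac{\beta\sqrt d}{r},
\end{equation}
where $\beta\in(0,1]$ is an absolute constant. The Hessian of $g$ is not bounded everywhere, so we keep $g$ only where it is well behaved. Put $\lambda=1/24$. Call $x$ \emph{regular} if $\|x\|\ge\sqrt d/2$ and
\begin{equation}\label{eq:regular}
|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\frac\lambda2\|y-x\|^2\quad\text{for all }y\ne0.
\end{equation}
Let $\mathcal R$ be the set of regular points.

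\begin{lemma}\label{lem:regular}
If $\beta$ is small enough, each $x$ with $\|x\|\ge\sqrt d/2$ is regular with probability at least $1-6e^{-d}$.
\end{lemma}

Fix such a $\beta$. By \eqref{eq:regular}, the first-order Taylor polynomials of $g$ at regular points satisfy the hypothesis of Lemma~\ref{lem:extension}; at $y=0$ this follows by continuity. Hence there is a function $\tilde g$ with $\lambda$-Lipschitz gradient that equals $g$ on $\mathcal R$. We take $\tilde g=0$ if $\mathcal R$ is empty. Since $g$ is even and $\mathcal R=-\mathcal R$, we may symmetrize $\tilde g$, so that $\nabla\tilde g(0)=0$. Define
\begin{equation}
\pi_J(x)\propto\exp\big(-\|x\|^2/2-\tilde g(x)\big).
\end{equation}
Call $Y=(Y_1,\ldots,Y_M)$ \emph{typical for $J$} if every $Y_m$ is regular and
\begin{equation}\label{eq:typical}
\sum_mg(Y_m)\le-\frac{Ma^2}{8},\qquad \sum_m\|\nabla g(Y_m)\|^2\le C_2Ma^2r,\qquad \Big\|\sum_m\Phi(Y_m)\Big\|^2\le C_2M.
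\end{equation}
The first inequality says that the points are correlated with $J$. The third says that they probe nearly orthogonal directions of $J$.

\begin{lemma}\label{lem:typical}
There is a constant $C_2$ for which the following holds. If $r\le d/C_2$ and $C_2/a^2\le M\le(d/r)^{r/2}$, then with probability at least $0.9$ over $J$,
\[
\pi_J^{\otimes M}\{Y:\ Y\text{ is typical for }J\}\ge0.9.
\]
\end{lemma}

\subsubsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $\tau=r^3$ and $P=\Pi_rT_0$. Since $\W_2(P_\#\gamma,(T_0)_\#\gamma)\le\|P-T_0\|_\gamma$, the claim follows from Lemmas~\ref{lem:flow} and~\ref{lem:hermite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $Q=nn_1n_2\lceil\zeta^{-2}\rceil$ and $1/\nu=20\varrho^{3/2}$. The bounds on $r$ and $Q$ follow from \eqref{eq:param}.

Consider the ideal execution, and write $P_0=\frac1n\sum_jV_j$ with $V_j=\sum_{|\alpha|\le r}\widehat T(z_j)H_\alpha(z_j)H_\alpha$. Let $\mathcal F_{j-1}$ be the history before $z_j$ is drawn, and put $\bar T_j(z)=\E[\widehat T(z_j)\mid\mathcal F_{j-1},z_j=z]$. Then $\E[V_j\mid\mathcal F_{j-1}]=\Pi_r\bar T_j$, and Lemma~\ref{lem:label} gives
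\[
\|\Pi_r\bar T_j-\Pi_rT_0\|_\gamma\le2\nu\sqrt d.
\]
The Hermite recurrence gives $\int\|z\|^2H_\alpha^2\,d\gamma=d+2|\alpha|$. By Lemmas~\ref{lem:flow}(i) and~\ref{lem:label},
\[
\E\|V_j\|_\gamma^2\le49\sum_{|\alpha|\le r}\int w^2H_\alpha^2\,d\gamma\le Cdr\binom{d+r}{r}.
\]
The differences $V_j-\Pi_r\bar T_j$ are orthogonal. By the choice of $n$, their average has mean square norm at most $\nu^2d$. Lemma~\ref{lem:hermite} and the choice of $r$ give $\|T_0-\Pi_rT_0\|_\gamma\le\nu\sqrt d$. Altogether,
\[
\big(\E\|P_0-T_0\|_\gamma^2\big)^{1/2}\le4\nu\sqrt d.
\]
The final projection does not increase this distance, because $\|T_0\|_\gamma\le5\sqrt d$.

The actual execution agrees with the ideal one unless one of the $NQ$ rounded gradients in the ideal execution overflows. By Lemma~\ref{lem:label} and Assumption~\ref{as:f}, each of them has $L_2$ norm at most $R=G+\sigma+C\kappa\sqrt d/\nu$. Markov's inequality bounds the probability of an overflow by $CN^2QR^24^{-q}$. Since $\kappa/\nu\le Q$ and $\sigma^2\le Qd$, this is at most $\nu^2$ for the stated $q$. We always have $\|\widehat P-T_0\|_\gamma\le10\sqrt d$. Adding Lemma~\ref{lem:flow}(ii), we obtain
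\[
\big(\E\,\W_2^2(\widehat P_\#\gamma,\pi)\big)^{1/2}\le(4+10+3)\nu\sqrt d\le\epsilon.
\]
Given $\widehat P$, the outputs are independent with law $\widehat P_\#\gamma$. Coupling each of them optimally with an independent draw from $\pi$ proves \eqref{eq:task}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By discarding samples, we may assume $M\le(d/r)^{r/2}$. We may also assume $Ma^2\ge C_2$, since otherwise \eqref{eq:lower} is trivial. Consider the local potentials
\[
f_i(x)=\frac{\|x\|^2}{2N}\quad(i\in S),\qquad f_i(x)=\frac{\|x\|^2}{2N}+\frac{\tilde g(x)}{N-|S|}\quad(i\notin S).
\]
Their posterior is $\pi_J$, and they lie in $\Sc_{11/(12N),\,13/(12N)}$. The functions $f_i(\sqrt{12/11}\,x)$ are therefore admissible inputs. Running the protocol on them and undoing the dilation produces $X\in(\R^d)^M$ whose law given $J$ is within $2\epsilon\sqrt M$ of $\pi_J^{\otimes M}$.

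Say that $X$ \emph{fits} $J$ if $\|X-Y\|\le4\epsilon\sqrt M$ for some $Y$ that is typical for $J$. By Markov's inequality and Lemma~\ref{lem:typical}, the output fits $J$ with probability at least $0.9(0.9-0.25)>1/2$.

Now fix a deterministic $X$ that fits at least one value of $J$. Choose a corresponding typical list $Y^0$, once and for all. Its entries are nonzero, and it satisfies the third inequality in \eqref{eq:typical}, which does not involve $J$. Let $J$ be any value that $X$ fits, with typical list $Y$. Then $\|Y^0-Y\|\le8\epsilon\sqrt M$. Applying \eqref{eq:regular} at each $Y_m$, followed by the Cauchy--Schwarz inequality, gives
\[
\sum_mg(Y_m^0)\le-\frac{Ma^2}{8}+8\epsilon Ma\sqrt{C_2r}+32\lambda M\epsilon^2.
\]
The condition $r\le c\varrho$ means $\epsilon\le c^{3/2}a/(\beta\sqrt r)$. For small $c$, the right side is thus at most $-Ma^2/16$. When $J$ is random, the left side $a\langle J,\sum_m\Phi(Y^0_m)\rangle$ is a centered Gaussian variable of variance at most $C_2Ma^2$. Hence every deterministic $X$ satisfies
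\begin{equation}\label{eq:fitprob}
\mathbb P(X\text{ fits }J)\le\exp\Big(-\frac{Ma^2}{512\,C_2}\Big).
\end{equation}

Condition on all random seeds of the protocol, which are independent of $J$. The inputs in $S$ do not depend on $J$, so the output takes at most $2^{\ell(S)}$ values. A union bound and \eqref{eq:fitprob} give $2^{\ell(S)}e^{-cMa^2}\ge1/2$. Since $a^2=\beta^2d/r^2$, this proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Put $D=\varrho\log(ed/\varrho)$. This expression increases on $1\le\varrho\le d$, so $D\ge\log(ed)$. Theorem~\ref{thm:upper} gives $\ell_M\le BN^3Qdq$ for all $M$. For its degree $r=\Theta(\varrho)$,
\begin{equation}\label{eq:binom}
\log\binom{d+r}{r}\le r\log(e+ed/r)=\mathcal O(D).
\end{equation}
All other factors have logarithm $\mathcal O(D)$. This proves the upper bound in \eqref{eq:main}.

For the lower bound, let $r_*$ be the largest even integer allowed in Theorem~\ref{thm:lower}. Then $r_*=\Theta(\varrho)$, and we may assume $d/r_*\ge e^4$. When $\varrho\ge C$,
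\begin{equation}\label{eq:big}
r_*^{-2}(d/r_*)^{r_*/2}\ge(d/r_*)^{r_*/4}\ge e^{cD}.
\end{equation}
Thus $\sup_M\ell_M\ge cd\,e^{cD}-C$, which completes the proof of \eqref{eq:main}.

If $M\le e^{cD}$, let $r\le r_*$ be the least even integer $r\ge4$ with $(d/r)^{r/2}\ge M$. Then $r\le6\log(2M)$, and \eqref{eq:lower} gives $\ell_M\ge cMd/\log^2(2M)-C$. The additive constant can be absorbed because $d\ge\varrho\ge C$.
\end{proof}

The proof of Corollary~\ref{cor:stat} is given in Appendix~\ref{app:stat}.

\section{Conclusion}

A time-varying network needs to stay connected only for a finite time for its agents to sample a well-conditioned posterior indefinitely at a given accuracy. The required communication is $\exp(\Theta(\varrho\log(ed/\varrho)))$ bits, with $\varrho=(d/\epsilon^2)^{1/3}$. Below a threshold of the same exponential order, the cost is nearly linear in the number of samples.

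The bounds are sharp in the order of the exponent at a fixed condition number. We have not determined the constant in the exponent or its optimal dependence on $\kappa$. The polynomial and network factors in Theorem~\ref{thm:upper} are not optimized, and we make no claim that the protocol is practical. The corresponding question in total variation distance is left open.

\appendix
\section{Proofs of Technical Lemmas}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:score}}

Fix $t,y$, and take expectations over $X\sim\pi_{t,y}$. This law has Poincar\'e constant at most $p=t/(1+t)$. The density of $\pi_{t,y+tu}$ with respect to $\pi_{t,y}$ is $e_u(x)=e^{\langle u,x\rangle}/\E e^{\langle u,X\rangle}$. Let $A_j(x)=\nabla_u^je_u(x)|_{u=0}$ be the associated Appell polynomials. Then $A_0=1$, and $\E A_j(X)=0$ for $j\ge1$.

Let $\Xi$ be a symmetric tensor of order $j$, and let $\Xi_l$ be its slice with first index $l$. Since $\partial_{x_l}e_u=u_le_u$, we have $\partial_{x_l}\langle\Xi,A_j\rangle=j\langle\Xi_l,A_{j-1}\rangle$. The Poincar\'e inequality and induction give
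\[
\E\langle\Xi,A_j(X)\rangle^2\le pj^2\sum_l\E\langle\Xi_l,A_{j-1}(X)\rangle^2\le p^j(j!)^2\|\Xi\|^2.
\]
The final bound extends to all tensors, because symmetrization does not increase the norm.

Let $\phi:\R^d\to\R^d$ be $L$-Lipschitz, and put $F(y)=\int\phi\,d\pi_{t,y}$. For a unit vector $v$ and $j\ge1$,
\[
|\langle v,\nabla^jF(y)[\Xi]\rangle|=t^{-j}\big|\operatorname{Cov}\big(\langle v,\phi(X)\rangle,\langle\Xi,A_j(X)\rangle\big)\big|\le j!\,L\,t^{-j}p^{(j+1)/2}\|\Xi\|.
\]
By \eqref{eq:score}, this applies to $b_t$ with $\phi=\nabla f$ and $L=\kappa$. For $j\ge2$, it also applies with $\phi(x)=-x/t$ and $L=1/t$. This proves the upper bounds. Finally,
\[
\nabla b_t=t^{-1}I_d-t^{-2}\operatorname{Cov}(X)\succeq(t^{-1}-t^{-2}p)I_d=\frac{I_d}{1+t}.\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:flow}}

Let $Y_t\sim\pi_t$, with $\pi_0=\pi$. Since $\|Y_0\|_{L_2}\le2\sqrt d$, we have $\|Y_t\|_{L_2}\le2\sqrt{(1+t)d}$. Also $\E b_t(Y_t)=0$, so Lemma~\ref{lem:score} gives
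\begin{equation}\label{eq:growth}
\|b_t(y)\|\le\frac{\kappa}{1+t}\Big(\|y\|+2\sqrt{(1+t)d}\Big).
\end{equation}
The flow of $b_t/2$ is therefore well defined on $[0,\tau]$. The heat equation reads $\partial_t\pi_t+\operatorname{div}(\pi_tb_t/2)=0$, so the flow from time $s$ to time $t$ maps $\pi_s$ to $\pi_t$. For $t\le s$, the lower bound on $\nabla b$ shows that its Jacobian has norm at most $\sqrt{(1+t)/(1+s)}$. In particular, $T_t$ is $\sqrt{1+t}$-Lipschitz.

Since $(T_\tau)_\#\gamma=\gamma*\mathcal N(0,\tau I_d)$, we have $\W_2((T_\tau)_\#\gamma,\pi_\tau)\le\W_2(\gamma,\pi)\le3\sqrt d$. Consequently,
\[
\W_2((T_t)_\#\gamma,\pi_t)\le3\sqrt{d(1+t)/(1+\tau)}.
\]
This gives (ii) and the bound on $\|T_t\|_\gamma$. For $Z\sim\gamma$,
\[
\|T_t(z)\|\le\E\|T_t(Z)\|+\sqrt{1+t}\,\E\|z-Z\|\le6\sqrt{1+t}\,w(z).
\]
Together with \eqref{eq:growth}, this completes (i).

For $j\ge2$, differentiate \eqref{eq:flow} $j$ times in $z$ to obtain
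\[
\partial_t\nabla^jT_t=\tfrac12\nabla b_t(T_t)\nabla^jT_t+\tfrac12R_j(t),\qquad \nabla^jT_\tau=0.
\]
By the chain rule, $R_j(t)$ is a sum over the partitions of $\{1,\ldots,j\}$ into $i\ge2$ blocks. If the blocks have sizes $j_1,\ldots,j_i$, the corresponding term is $\nabla^ib_t(T_t)\circ(\nabla^{j_1}T_t\otimes\cdots\otimes\nabla^{j_i}T_t)$, up to a permutation of slots. Variation of constants gives
\begin{equation}\label{eq:duhamel}
\|\nabla^jT_t\|\le\tfrac12\sqrt{1+t}\int_t^\tau\|R_j(s)\|\,ds.
\end{equation}
We claim that $\|\nabla^jT_t\|\le C\sqrt{1+t}\,t^{-(j-1)/2}$ for $j\le4$. The case $j=1$ is in (i). If the claim holds for orders below $j$, then \eqref{eq:tensor} and Lemma~\ref{lem:score} bound each term of $R_j(s)$ by
\[
\frac{C\min\{\kappa,1/s\}}{s^{(i-1)/2}(1+s)^{(i+1)/2}}\cdot\frac{(1+s)^{i/2}}{s^{(j-i)/2}}\le C\min\{\kappa,1/s\}\,s^{-(j-1)/2}.
\]
Using the factor $1/s$ in \eqref{eq:duhamel} proves the claim for $j$. For $j=4$, using the factor $\kappa$ instead gives $\|\nabla^4T_t\|\le C\kappa\sqrt{1+t}\int_t^\infty s^{-3/2}ds$, which is (iii).\hfill$\square$

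\subsection{Proof of Lemma~\ref{lem:label}}

Fix $z$, and write $w=w(z)$ and $v_t=b_t(T_t(z))$. The heat equation gives $\partial_tb_t=\frac12\Delta b_t-(\nabla b_t)b_t$. Hence $\dot v_t=\frac12\Delta b_t-\frac12(\nabla b_t)v_t$, with the derivatives evaluated at $T_t(z)$. Here $\Delta b_t=\nabla^2b_t[I_d]$, and the tensor $I_d$ has Euclidean norm $\sqrt d$. By Lemmas~\ref{lem:score} and~\ref{lem:flow},
\[
\int_0^\tau\|\dot v_t\|\,dt\le\int_0^\infty\frac{\kappa\sqrt{d/t}+4\kappa^2w}{(1+t)^{3/2}}\,dt\le C\kappa^2w.
\]

Let $e_l=\|y_l-T_{t_l}(z)\|_{L_2}$, so that $e_0=0$. Since $h\le1/\kappa$, the map $y\mapsto y-\frac h2b_{t_l}(y)$ is nonexpansive. Since $t_l\ge h$ for $l<n_1$, equations \eqref{eq:score} and \eqref{eq:euler} give
\begin{equation}\label{eq:rec}
e_{l+1}\le e_l+\frac h2\int_{t_{l+1}}^{t_l}\|\dot v_t\|\,dt+\frac12\|\widehat m_l-m_{t_l}(y_l)\|_{L_2}.
\end{equation}
The potential $U_{t_l,y_l}$ lies in $\Sc_{1,2/h}$. Its minimizer is within $\|y_l-x_*\|$ of $x_*$, because the proximal map is nonexpansive and fixes $x_*$. Apply Lemma~\ref{lem:sgld} conditionally on the past, with $s^2=\sigma^2+d$ and the parameters \eqref{eq:param}. It gives
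\[
\|\widehat m_l-m_{t_l}(y_l)\|_{L_2}\le C\zeta\big(\|y_l\|_{L_2}+\sqrt d\big),
\]
and it bounds the $L_2$ norm of each query point by $C(\|y_l\|_{L_2}+\sqrt d)$.

As long as $e_l\le\nu w$, Lemma~\ref{lem:flow}(i) gives $\|y_l\|_{L_2}\le Cw/\nu$. If this holds for all indices up to $l$, then summing \eqref{eq:rec} yields
\[
e_{l+1}\le Ch\kappa^2w+Cn_1\zeta w/\nu\le(C/C_1)\nu w.
\]
For large $C_1$, this closes the induction and proves both assertions.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:regular}}

We first show that, for $j\le3$ and unit vectors $u_1,\ldots,u_j$,
\begin{equation}\label{eq:Phi}
\|D^j\Phi(x)[u_1,\ldots,u_j]\|\le C(\sqrt r/\|x\|)^j.
\end{equation}
By homogeneity and polarization, it suffices to treat $\|x\|=1$ and $u_1=\cdots=u_j=u$. Put $\vartheta(s)=(x+su)/\|x+su\|$ and $\psi(s,t)=\frac12\|\vartheta(s)-\vartheta(t)\|^2$. The square of the left side of \eqref{eq:Phi} equals $\partial_s^j\partial_t^j(1-\psi)^r$ at the origin. There $\psi$ vanishes to second order, and its derivatives of order at most six are bounded by an absolute constant. Only the terms $\binom ri(-\psi)^i$ with $i\le j$ contribute, so the derivative is at most $Cr^j$. This proves \eqref{eq:Phi}. In addition, $\Phi$ is $\sqrt r$-Lipschitz on the unit sphere, since $1-\omega^r\le r(1-\omega)$ for $|\omega|\le1$.

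Fix $x$ with $\|x\|\ge\sqrt d/2$, and put $R=\|x\|/(2\sqrt r)$. Then $a\sqrt d\le16\beta R^2$. We apply Lemma~\ref{lem:gauss} three times.

First, the map $(u,v)\mapsto D^2\Phi(x+Ru)[v,v]$ is $(C/R^2)$-Lipschitz on $\{\|u\|,\|v\|\le1\}$ and vanishes at $v=0$. So $\|\nabla^2g\|\le C\beta$ on the ball of radius $R$ about $x$, except with probability $2e^{-d}$.

Second, the map $v\mapsto D\Phi(x)[v]$ is $(C/R)$-Lipschitz. So $\|\nabla g(x)\|\le C\beta R$, except with probability $2e^{-d}$.

Third, let $l\ge1$. If $y\ne0$ and $\|y-x\|\le2^lR$, then $y/\|y\|$ is within $2^l/\sqrt r$ of $x/\|x\|$. Apply Lemma~\ref{lem:gauss} to $\Phi-\Phi(x)$ on this spherical cap, with $s=2^l$. We obtain $|g(y)-g(x)|\le C\beta4^lR^2$ for all such $y$, except with probability $2e^{-4^ld}$.

The total failure probability is at most $6e^{-d}$. Outside these events, the left side of \eqref{eq:regular} is at most $C\beta\|y-x\|^2$ for every $y\ne0$. For $\|y-x\|\le R$, this follows from the first estimate. For $2^{l-1}R<\|y-x\|\le2^lR$, it follows from the other two. Choose $\beta$ so that $C\beta\le\lambda/2$.\hfill$\square$

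\subsection{Proof of Lemma~\ref{lem:typical}}

Since $d\ge4C_2$, we may assume that $d$ is large. Note that $\beta^2/d\le a^2\le d/16$. We first study the unmodified Gibbs measure
\[
d\pi_J^0=Z^{-1}e^{-g}d\gamma,\qquad Z=\int e^{-g}d\gamma,\qquad \bar Z:=\E Z=e^{a^2/2}.
\]
For independent $x,x'\sim\gamma$, put $\omega=\langle x,x'\rangle/(\|x\|\|x'\|)$. Given $x,x'$, the covariance of $g(x)$ and $g(x')$ is $a^2\omega^r$. The moments of $\omega$ satisfy $\E\omega^{2k}\le(2k-1)!!/d^k\le(k/d)^k$. The first of these bounds gives $\E e^{d\omega^2/8}\le2$. By the Cauchy--Schwarz inequality, for every even $k\ge2$,
\begin{equation}\label{eq:overlap}
\E\big[\omega^ke^{a^2\omega^r}\big]\le2(k/d)^{k/2}.
\end{equation}

\emph{The mean of $g$.} Using $\omega^r\le\omega^4$ and \eqref{eq:overlap},
\[
\operatorname{Var}(Z/\bar Z)=\E e^{a^2\omega^r}-1\le a^2\,\E\big[\omega^4e^{a^2\omega^r}\big]\le32a^2/d^2.
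\]
Thus $|Z/\bar Z-1|\le60a/d$ with probability at least $0.99$. On this event $Z\ge\bar Z/2$ and $\log Z\ge a^2/2-120a/d\ge a^2/4$. Since the relative entropy of $\pi_J^0$ with respect to $\gamma$ is nonnegative,
\begin{equation}\label{eq:energy}
\int g\,d\pi_J^0\le-\log Z\le-a^2/4.
\end{equation}

\emph{Other moments.} A chi-square tail bound gives $\gamma\{\|x\|<\sqrt d/2\}\le e^{-0.3d}$. By Lemma~\ref{lem:regular}, $\E\gamma(\mathcal R^c)\le7e^{-0.3d}$. The Cauchy--Schwarz inequality then gives
\[
\bar Z^{-1}\E\int_{\mathcal R^c}e^{-g}d\gamma\le e^{a^2/2}(7e^{-0.3d})^{1/2}\le3e^{-d/10}.
\]
For fixed $x$, reweighting the law of $J$ by $e^{-g(x)}/\bar Z$ gives $g(x)$ the law $\mathcal N(-a^2,a^2)$. It leaves the law of $\nabla g(x)$ unchanged, since $\|\Phi\|\equiv1$ makes $\nabla g(x)$ independent of $g(x)$. Using \eqref{eq:Phi}, the identity $\int\|x\|^{-2}d\gamma=1/(d-2)$, and \eqref{eq:overlap}, we get
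\begin{gather*}
\bar Z^{-1}\E\int(g+a^2)^2e^{-g}d\gamma=a^2,\qquad \bar Z^{-1}\E\int\|\nabla g\|^2e^{-g}d\gamma\le Ca^2r,\\
\bar Z^{-2}\E\iint\omega^re^{-g(x)-g(x')}d\gamma(x)\,d\gamma(x')\le2(r/d)^{r/2}.
\end{gather*}
Apply Markov's inequality to these five expectations. With probability at least $0.9$ over $J$, we have \eqref{eq:energy}, the bounds $\gamma(\mathcal R^c)\le e^{-d/4}$ and $\pi_J^0(\mathcal R^c)\le e^{-d/16}$, and
\begin{equation}\label{eq:good}
\operatorname{Var}_{\pi_J^0}(g)\le Ca^2,\qquad \int\|\nabla g\|^2d\pi_J^0\le Ca^2r,\qquad \iint\omega^r\,d\pi_J^0\,d\pi_J^0\le C(r/d)^{r/2}.
\end{equation}

\emph{Samples from $\pi_J^0$.} Fix such a $J$, and let $Y\sim(\pi_J^0)^{\otimes M}$. By Chebyshev's inequality, the first condition in \eqref{eq:typical} fails with probability at most $C/(Ma^2)\le C/C_2$. Also,
\[
\E\Big\|\sum_m\Phi(Y_m)\Big\|^2\le M+CM^2(r/d)^{r/2}\le CM.
\]
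By Markov's inequality, each of the other two conditions fails with probability at most $C/C_2$. For large $C_2$, we have $M\le(d/r)^{r/2}\le e^{d/32}$. So all $Y_m$ are regular except with probability $e^{-d/32}$. Hence $Y$ is typical with probability at least $0.95$.

\emph{Samples from $\pi_J$.} Since $|\tilde g(x)-\tilde g(0)|\le\lambda\|x\|^2/2$,
\[
\int\Big(\frac{d\pi_J}{d\gamma}\Big)^2d\gamma\le(1-2\lambda)^{-d/2}(1+\lambda)^d\le e^{d/8}.
\]
The Cauchy--Schwarz inequality gives $\pi_J(\mathcal R^c)\le e^{-d/16}$. The measures $\pi_J$ and $\pi_J^0$ have the same conditional law on $\mathcal R$. Their $M$-fold products are therefore within $2Me^{-d/16}\le0.05$ in total variation, which completes the proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:stat}}\label{app:stat}

Put $D=\varrho\log(ed/\varrho)$. The estimates below remain valid when $\epsilon$ is multiplied by a constant.

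\emph{Entropy.} The polynomials in Theorem~\ref{thm:poly} lie in a Euclidean ball of radius $5\sqrt d$ and dimension $d\binom{d+r}{r}$. The map $P\mapsto P_\#\gamma$ is $1$-Lipschitz into $\W_2$. Taking $r=\lceil C\kappa^{2/3}\varrho\rceil$ and covering this ball gives
\[
\mathsf H(\epsilon)\le d\binom{d+r}{r}\log(C\sqrt d/\epsilon)\le e^{\mathcal O(D)}
\]
by \eqref{eq:binom}. Conversely, an agent that knows $f$ can send another agent the index of a covering ball that contains $\pi$. The receiver then samples from the center of that ball. Theorem~\ref{thm:lower} and \eqref{eq:big} give $\mathsf H(\epsilon)\ge cd\,e^{cD}-C$.

\emph{Lower bound on the sample size.} By the log-Sobolev inequality, the relative entropy between two members of $\mathcal P_\kappa$ is at most $\frac12\int\|\nabla f-\nabla f'\|^2d\pi\le C\kappa^2d$. A maximal $3\epsilon$-separated subset of $\mathcal P_\kappa$ has at least $e^{\mathsf H(3\epsilon)}$ elements. Fano's inequality gives $\mathsf n(\epsilon)\ge c(\mathsf H(3\epsilon)-2)/(\kappa^2d)$. Since $\mathcal P_2\subset\mathcal P_\kappa$, we may apply this argument with $\kappa=2$. It yields $\mathsf n(\epsilon)\ge e^{cD}$.

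\emph{Upper bound on the sample size.} Any two $1$-strongly log-concave measures, in any dimension, satisfy
\begin{equation}\label{eq:w1w2}
\W_2\le2\W_1+3.
\end{equation}
To see this, condition an optimal $\W_1$ coupling on the event that the distance is at most $2\W_1$, which has probability at least $1/2$. By Talagrand's inequality, this moves each marginal by at most $\sqrt{2\log2}$ in $\W_2$.

We use a minimum-distance estimator in the manner of Yatracos \cite{Yat}. Let $\mathcal Q\subset\mathcal P_\kappa$ be an $\epsilon$-net with $\log|\mathcal Q|\le\mathsf H(\epsilon/2)$, and let $m=\lceil\epsilon^{-2}\rceil\le d^2+1$. For each pair $\pi',\pi''\in\mathcal Q$, choose a $1$-Lipschitz function on $\R^{dm}$ that attains $\W_1(\pi'^{\otimes m},\pi''^{\otimes m})$ in the dual formula. Draw $\lceil C\log(2|\mathcal Q|)\rceil$ blocks of $m$ samples. By Lipschitz concentration, with probability at least $2/3$ the empirical mean of each chosen function is within $1$ of its mean under $\pi^{\otimes m}$.

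Let $\widehat\pi\in\mathcal Q$ minimize the largest discrepancy from these empirical means. A net point $\pi'$ within $\epsilon$ of $\pi$ has discrepancy at most $\sqrt m\,\epsilon+1$. Hence $\W_1(\widehat\pi^{\otimes m},\pi'^{\otimes m})\le2\sqrt m\,\epsilon+2$. By \eqref{eq:w1w2} and the tensorization of $\W_2$, we get $\sqrt m\,\W_2(\widehat\pi,\pi')\le4\sqrt m\,\epsilon+7$. Thus $\W_2(\widehat\pi,\pi)\le12\epsilon$, using $e^{\mathcal O(D)}$ samples. Replacing $\epsilon$ by $\epsilon/12$ finishes the proof.\hfill$\square$

\section{Additional Technical Lemmas}

\begin{lemma}[Consequence of Theorem 1 in \cite{DK}]\label{lem:sgld}
Let $U\in\Sc_{1,L}$ have minimizer $x_U$. Run \eqref{eq:sgld} from the origin with $\eta\le1/L$, with conditionally centered gradient errors of second moment at most $s^2$. Then
\[
\W_2(\Law(x_k),\pi_U)\le E_k:=(1-\eta)^k(\|x_U\|+\sqrt d)+1.65L\sqrt{\eta d}+s\sqrt\eta.
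\]
The average of $x_k$ over $m$ runs with independent Gaussian noise is within $E_k+\sqrt{d/m}$ of the mean of $\pi_U$ in $L_2$.
\end{lemma}

\begin{proof}
For $s=0$, the first bound is the cited theorem. Couple each run with the exact-gradient run that uses the same Gaussian noise. Their mean square distance $u_k$ satisfies $u_{k+1}\le(1-\eta)^2u_k+\eta^2s^2$, so $u_k\le\eta s^2$. The exact-gradient runs are independent, and they can be coupled optimally with independent draws from $\pi_U$. The average of these draws has variance at most $d/m$.
\end{proof}

\begin{lemma}[Wells \cite{Wells}, Le Gruyer \cite{LG}]\label{lem:extension}
Let $E\subset\R^d$, and let $A_x$ be an affine function for each $x\in E$. Suppose that
\[
A_x(y)-A_{x'}(y)\le\frac\lambda2\big(\|y-x\|^2+\|y-x'\|^2\big)\qquad(x,x'\in E,\ y\in\R^d).
\]
Then there is a function on $\R^d$ with $\lambda$-Lipschitz gradient whose first-order Taylor polynomial at each $x\in E$ is $A_x$.
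\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $E$ lie in a ball of radius $R$ in a Euclidean space of dimension at most $2d$. Let $\Psi:E\to(\R^d)^{\otimes r}$ be $L$-Lipschitz and vanish at some point of $E$. For a standard Gaussian tensor $J$ and $s\ge1$,
\[
\mathbb P\Big(\sup_{u\in E}|\langle J,\Psi(u)\rangle|>5sLR\sqrt d\Big)\le2e^{-s^2d}.
\]
\end{lemma}

\begin{proof}
The Sudakov--Fernique inequality, applied against $L$ times the standard linear Gaussian process on $E$, gives $\E\sup_u\langle J,\Psi(u)\rangle\le LR\sqrt{2d}$. Since $\|\Psi\|\le2LR$, the Borell--TIS inequality shows that the supremum exceeds its mean by $2sLR\sqrt{2d}$ with probability at most $e^{-s^2d}$. Apply the same argument to $-\Psi$. Both inequalities can be found in \cite[Chapter 2]{AT}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162, 2015.
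\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{AK} D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
\bibitem{DIG} W. U. Bajwa, M. G\"urb\"uzbalaban, M. A. Kutbay, L. Zhu, and M. Zulqarnain. DIGing--SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836, 2025.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem{CH} T. Campbell and J. P. How. Approximate decentralized Bayesian inference. In \emph{UAI}, 2014.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
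\bibitem{CS} A. Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B}, 87, 1992.
\bibitem{DK} A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.}, 129, 2019.
\bibitem{EM} T. A. El Moselhy and Y. M. Marzouk. Bayesian inference with optimal maps. \emph{J. Comput. Phys.}, 231, 2012.
\bibitem{GGHZ} M. G\"urb\"uzbalaban, X. Gao, Y. Hu, and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{GIWZ} M. G\"urb\"uzbalaban, M. R. Islam, X. Wang, and L. Zhu. Generalized EXTRA stochastic gradient Langevin dynamics. Preprint, 2024.
\bibitem{KS} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016.
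\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
\bibitem{KOS} A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.
\bibitem{Kol} A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. \emph{Theory Probab. Appl.}, 57, 2013.
\bibitem{KK} A. Kolesov and V. Kungurtsev. Decentralized Langevin dynamics over a directed graph. arXiv:2103.05444, 2021.
\bibitem{LG} E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geom. Funct. Anal.}, 19, 2009.
\bibitem{LWLS} J. Liang, L. Wang, G. Lin, and Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744, 2026.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27, 2017.
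\bibitem{NWX} W. Neiswanger, C. Wang, and E. P. Xing. Asymptotically exact, embarrassingly parallel MCMC. In \emph{UAI}, 2014.
\bibitem{NWB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{Scott} S. L. Scott, A. W. Blocker, F. V. Bonassi, H. A. Chipman, E. I. George, and R. E. McCulloch. Bayes and big data: the consensus Monte Carlo algorithm. \emph{Int. J. Manag. Sci. Eng. Manag.}, 11, 2016.
\bibitem{Ste} A. St\'ephanovitch. Smooth transport map via diffusion process. Preprint, 2024.
\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.
\bibitem{Wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8, 1973.
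\bibitem{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.
\end{thebibliography}

\end{document}
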